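\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ux}{\underline{x}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A sharp memory--efficiency law for one-pass localization\\ of isolated change points in a Gaussian mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small\textbf{Abstract}: We consider $n$ independent Gaussian observations with known variance and an unknown number of changes in the mean. They are read once, by an algorithm with $B$ bits of memory. Efficiency is the probability of locating a change exactly, averaged over its position and divided by the same probability for least squares with known means. The change is assumed to lie at distance at least $n^\nu$ from the other ones, and its unknown size $\delta$ satisfies $n^\alpha\le\delta^{-2}\le n^\beta$, where $0\le\alpha<\beta<\nu<1$. Write $B=b\,(\beta-\alpha)\log_2n$, so that $b$ is the number of bits per octave of possible window sizes. We prove that the smallest attainable loss of efficiency is $\exp\{-(2/5+o(1))\,b\}$ when $b\to\infty$ and $b=o(\log n)$. Consequently, full asymptotic efficiency is possible if and only if $B/\log n\to\infty$. The lower bound holds for every randomized one-pass algorithm, whatever its running time. It is attained by a deterministic two-step method which uses $O(nb^2)$ word operations. The constant $2/5$ comes from the concave majorant of Brownian motion.}

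\section{INTRODUCTION}

Heart rate monitors, industrial sensors and trading systems produce series that can be much longer than the recording device is able to hold. When the level of such a series changes abruptly, one would like the device itself to date the change, and to do it as well as a statistician who had kept all the data.

This was the aim of Bertrand, Fhima and Guillin (2011). Their Filtered Derivative with p-Value method compares the means of two adjacent windows of size $A$, and then removes false alarms by a second test. In their simulations it was as accurate as the Penalized Least Squares Criterion, with $0.04$ megabytes of memory instead of $200$. However, $A$ has to be supplied by the user, and they left its automatic choice open. Behind their work lies a question which does not refer to any particular method: \emph{how much memory does the accuracy of least squares cost, when the right window is not known?}

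Without a constraint on memory, accuracy is now well understood. Eichinger and Kirch (2018) obtained the limit law of the filtered derivative estimator. For small jumps it is $3/2$ times as spread out as that of least squares. Cho and Kirch (2022) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) gave multiscale methods with optimal localization rates, and Jang and Walther (2024) attained the optimal detection constant. Chan (2023) determined the largest possible probability of locating a change with no error, and gave a procedure which attains it asymptotically. We adopt this last criterion. All these procedures work on a stored sample.

Methods with small memory come from sequential analysis. The recursion of Page (1954) needs a few numbers only, but the size of the jump must be given. The FOCuS algorithm of Romano, Eckley, Fearnhead and Rigaill (2023) runs this recursion for all sizes at once. It stores the vertices of the convex hull of the partial sums, that is, about $\log n$ candidates on average, or an order of $\log^2n$ bits. These authors also propose a truncated list, which they assess by simulation. Moen (2025) obtains near-optimal detection delays with $O(\log n)$ stored numbers. Lower bounds on memory are known for testing a mean, see Hellman and Cover (1970) and Braverman, Garg and Woodruff (2020), and approximate hulls of data streams are studied by Blum et al.\ (2018). None of these works determines how the efficiency of localization depends on the memory.

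In this paper we determine this dependence, with its constant, for isolated changes in the mean of independent Gaussian variables of known variance. A jump of size $\delta$ calls for a window of order $\delta^{-2}$. Suppose that this quantity is only known to lie between $n^\alpha$ and $n^\beta$, and that the algorithm has $b$ bits for each octave of this range. For $1\ll b\ll\log n$ we prove that
\[
\text{smallest loss of efficiency}=\exp\Big\{-\Big(\frac25+o(1)\Big)\,b\Big\}.
\]
Two things follow. The $\log^2n$ bits of the exact hull are not needed for asymptotic efficiency, since any memory of larger order than $\log n$ is enough. On the other hand, no one-pass method that stores a bounded number of words of $O(\log n)$ bits is asymptotically efficient.

The method which attains the bound borrows its list of candidates from FOCuS, and its division into two steps from Bertrand, Fhima and Guillin. Its new feature is that each candidate gradually forgets its digits, always in the same direction, so that rounding errors do not accumulate. For the lower bound we show that the memory of any efficient algorithm, at a time when nothing has yet happened, must describe the convex hull of the past noise. We then count the dimensions of this hull, in the spirit of Kawabata and Dembo (1994).

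The paper is organized as follows. Section~\ref{sec2} describes the model and the method. Section~\ref{sec3} states the results. All proofs are given in Section~\ref{sec4}.

\section{DESCRIPTION OF THE MODEL AND OF THE METHOD}\label{sec2}

\subsubsection*{Our model:}
We observe $X_i=\theta_i+\xi_i$ for $1\le i\le n$, where the $\xi_i$ are i.i.d.\ $\mathcal N(0,1)$ and $|\theta_i|\le n$. Fix $0\le\alpha<\beta<\nu<1$ and set
\[
\Delta=\lceil n^\nu\rceil,\qquad \ell_n=(\beta-\alpha)\log_2n .
\]
A \emph{configuration} consists of an integer $t_0\in[\Delta,n-2\Delta]$, a level $\mu$, a jump $\delta$ of either sign with $n^\alpha\le\delta^{-2}\le n^\beta$, and the values of $\theta_i$ for $i\notin(t_0-\Delta,t_0+2\Delta]$. These values are arbitrary, so the series may have any number of other change points. The change point $\tau$ is uniform on $T=\{t_0+1,\dots,t_0+\Delta\}$, independently of the noise, and
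\[
\theta_i=\mu+\delta\,\one\{i>\tau\}\qquad\text{for } t_0-\Delta<i\le t_0+2\Delta .
\]

A procedure reports a set $\widehat{\mathcal T}$ of positions. As in Chan (2023), it succeeds if it reports $\tau$ and nothing else nearby, and we put
\[
h=\PP\big(\widehat{\mathcal T}\cap T=\{\tau\}\big).
\]
The posterior probability of $s\in T$ is proportional to $e^{\Lambda(s)}$, where
\[
\Lambda(s)=-\delta\sum_{t_0<i\le s}(X_i-\mu-\delta/2).
\]
Hence the largest possible value $h^*$ of $h$ is attained by the maximizer $\tau^*$ of $\Lambda$ on $T$. This is the least squares estimator of an oracle who knows the configuration. The \emph{loss of efficiency} of a procedure is the supremum of $1-h/h^*$ over all configurations.

\subsubsection*{One-pass algorithms:}
An algorithm with $B$ bits has a state $M_t\in\{0,1\}^B$. At time $t$ it computes $M_t$ as a measurable function of $(t,M_{t-1},X_t,U)$, where $U$ is a random seed independent of the data. As a function of the same arguments, it may write positions on an output tape which it cannot read. It knows $n,\alpha,\beta,\nu$, but not the configuration. We denote by $\gamma_n(B)$ the infimum of the loss of efficiency over all such algorithms.

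\subsubsection*{Epochs and bands:}
We now describe our method. Its parameters are a fixed $\eps\in(0,1/2)$ and a small power $\eta$ of $1/4$, with $\ln(1/\eta)=o(\ln n)$. Set
\[
\omega=\lceil14/\eps\rceil,\qquad Q=\eta^{-\omega},\qquad N=\eta^{-\omega-14},\qquad L=\log_2N .
\]
Let $g_0$ be the largest power of $4$ not exceeding $\max(1,\eta^4n^\alpha)$. \emph{Band} $j$ has step $g_j=g_0Q^j$ and window size $A_j=Ng_j$. Here $0\le j\le J$, where $J$ is the first index with $A_J\ge6\eta^{-10}n^\beta$. One checks that
\begin{equation}\label{eq:J}
J\sim\ell_n/\log_2Q\to\infty,\qquad A_J=n^{\beta+o(1)}.
\end{equation}

Time is cut into \emph{epochs}, whose length $E$ is the first power of $4$ above $n^{(\beta+\nu)/2}$. All the $A_j$ divide $E$ for large $n$. The first epoch is inactive, and so is any epoch which follows a confirmation (see Step~2). In an active epoch all bands start afresh. We denote by $\hat\mu$ the empirical mean of the previous epoch, and by $S_t$ the sum of the $X_i-\hat\mu$ since the beginning of the current one.

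The \emph{windows} of band $j$ are the intervals $(t_1,t_1+A_j]$ with $t_1$ a multiple of $A_j$. The \emph{path} of such a window is
\[
x_s=g_j^{-1/2}S_{t_1+sg_j}-\eta z,\quad 0\le s\le N,\qquad\text{where } z=\big\lfloor g_j^{-1/2}S_{t_1}/\eta\big\rfloor .
\]
The band stores $z$ modulo $4N^2/\eta$. From this residue and the current value of $S_t$ it reads $y_s=\eta\lfloor x_s/\eta\rfloor$, taking the representative in $[-2N^2,2N^2)$. The reading is correct whenever $|x_s|\le N^2$.

\subsubsection*{Step 1: Maintaining the potential change points}
In each window, the band keeps a list of indices, initially empty. A member $c$ has a level $k=k(c)\ge0$, and is known only through
\[
\bar c=p_k\lceil c/p_k\rceil,\quad \ux_c=q_k\lfloor x_c/q_k\rfloor,\qquad\text{where } p_k=\max(1,\eta^44^k),\quad q_k=\eta2^k .
\]
Thus positions are rounded up and heights are rounded down. The grids are nested, so a level can be raised without knowing $c$ or $x_c$. For $\lambda\ge0$ put
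\[
f_\lambda(c)=x_c-\lambda c,\qquad F_\lambda(c)=\ux_c-\lambda\bar c .
\]
At step $m=0,1,\dots,N$ the list is updated as follows.
\begin{enumerate}
\item[(a)] Insert $m$, with level $0$.
\item[(b)] Keep only the members which minimize $F_\lambda$ over the list for some $\lambda>0$.
\item[(c)] For each member $c$, find the largest $k$ such that $4^k$ is at most the distance from $\bar c$ to $m+1$ and to every other rounded position. Raise $k(c)$ to $k$ if it is smaller.
\end{enumerate}
A second list, for downward jumps, is kept in the same way from $-S$. If a list has more than $C_\omega L$ members after (b), with $C_\omega$ as in Lemma~\ref{lem:cap}, the band is \emph{cleared}: it drops its lists and stays idle until its next window.

After step $m$, the band \emph{freezes} if one of its lists has a member $c<m$ with
\begin{equation}\label{eq:freeze}
\ux_m-\ux_c>L^2\sqrt{m-\bar c}.
\end{equation}
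This compares the mean since $c$ with the reference $\hat\mu$. It is a filtered derivative whose right window is chosen by the data. A frozen band keeps its lists unchanged.

\subsubsection*{Step 2: Removing false alarms}
A window is \emph{positive} if $|y_N|>\eta^{-5}\sqrt N$. A frozen band tests each window after the one in which it froze. Its \emph{age} $a$ is the number of windows tested so far. It is released, and starts a new window with empty lists, as soon as $a\ge1$ and at most $a/2$ of these windows are positive. If it reaches the age $a_n=\lceil\ln n\rceil$ without being released, it \emph{confirms}.

The first confirmation halts all the bands, and their lists are kept. At the end of the next epoch, let $\hat\delta$ be the empirical mean of that epoch minus $\hat\mu$. Let $j$ be the first band with $\hat\delta^2A_j\ge5\eta^{-10}$. If this band exists and is frozen, take its list for the sign of $\hat\delta$, and a member $c$ which minimizes $F_\lambda$ for $\lambda=|\hat\delta|\sqrt{g_j}/2$. Report $t_1+\bar c\,g_j$, where $t_1$ is the origin of the window in which the band froze. In all other cases report nothing.

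\subsubsection*{Storage:}
We use the self-delimiting code of Elias (1975), which spends $\log_2(2+|w|)+O(\log\log(4+|w|))$ bits on an integer $w$. A list is written from its newest member, given in full, to its oldest. If $c$, of level $k$, is written just after $c'$, we write $k$ and the two integers
\begin{equation}\label{eq:code}
\bar c/p_k-\lfloor\bar c'/p_k\rfloor,\qquad \ux_c/q_k-\lfloor\ux_{c'}/q_k\rfloor .
\end{equation}
The \emph{record} of a band consists of its two lists and, if it is frozen, of the counters of Step~2. Its length is always $O(L^2+\ln(a+2))$. The records are stacked with the finest band on top, within a budget of
\[
B_1=(1+2\eps)(J+1)B_0\ \text{ bits},\qquad\text{where } B_0=5(1+2\eps)L\ln(1/\eta).
\]
When the budget is exceeded, bands are cleared, finest first, until the records fit.

\section{THEORETICAL RESULTS}\label{sec3}

Throughout this section the model is that of Section~\ref{sec2}, with $0\le\alpha<\beta<\nu<1$ fixed. The first theorem gives the performance of the method.

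\begin{theo}[Upper bound]\label{th:up}
For every $\eps_0>0$ there is $b_0$ such that the following holds for every sequence $b=b_n\ge b_0$ with $b_n=o(\log n)$, and all large $n$. For a suitable choice of $\eps$ and $\eta$, the deterministic method of Section~\ref{sec2}
\begin{enumerate}
\item[(i)] uses at most $b\,\ell_n$ bits, clock and workspace included, and $O(nb^2)$ operations on words of $O(\log n)$ bits;
\item[(ii)] has loss of efficiency at most $\exp\{-(2/5-\eps_0)\,b\}$;
\item[(iii)] for any mean sequence with $|\theta_i|\le n$, reports with probability at least $1-1/n$ only positions within $8n^{(\beta+\nu)/2}$ of a true change point.
\end{enumerate}
\end{theo}

The second theorem shows that the exponent cannot be improved.

\begin{theo}[Lower bound]\label{th:low}
For every $\eps_0>0$ there is $b_0$ such that, for every sequence $b=b_n\ge b_0$ with $b_n=o(\log n)$ and all large $n$,
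\[
\gamma_n(b\,\ell_n)\ge\exp\{-(2/5+\eps_0)\,b\}.
\]
This remains true if the series has a single change point, and if $T$ and $\mu$ are known to the algorithm.
\end{theo}

Since $\gamma_n(B)$ is nonincreasing in $B$, the two theorems give at once the following.

\begin{coro}[Memory--efficiency law]
If $B_n/\log n\to\infty$ and $B_n=o(\log^2n)$, then
\[
\ln\gamma_n(B_n)\sim-\frac25\cdot\frac{B_n}{(\beta-\alpha)\log_2n}.
\]
For an arbitrary sequence $(B_n)$, we have $\gamma_n(B_n)\to0$ if and only if $B_n/\log n\to\infty$.
\end{coro}

\begin{Remark}[The price of not knowing the window]
If $\delta$ is known as well as $T$ and $\mu$, then $\tau^*$ is found by following $\Lambda$, its running maximum and the position of this maximum. This takes three numbers. Theorem~\ref{th:low} therefore measures the cost of ignoring $\delta$, that is, of ignoring the appropriate window size. To reach efficiency $1-\gamma$, one must pay about $\frac52\ln(1/\gamma)$ bits for each octave of uncertainty.
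\end{Remark}

\begin{Remark}[Origin of the constant]
The proofs make the following count rigorous. As $\delta$ varies over both signs, the most likely change point in the past switches on average once per unit of $\ln\delta^{-2}$. Near its maximum, $\Lambda$ falls like the square root of the distance. Each candidate must therefore be known with relative precision $\gamma^2$. A relative error $\rho$ on a switching value of $\delta$ causes a loss of order $\rho$ for a proportion $\rho$ of the jump sizes. Each switching value must therefore be known with precision $\gamma^{1/2}$. Altogether a candidate costs $(2+\frac12)\log_2(1/\gamma)$ bits.
\end{Remark}

\section*{CONCLUSION}
For isolated changes in a Gaussian mean, the accuracy of least squares can be approached in one pass without knowing the size of the jumps. The best loss of efficiency decreases exponentially with the number of bits per octave, at rate $2/5$. These results are asymptotic. Some constants in our method are very large, and we make no claim about its behaviour at moderate sample sizes. We have not treated dependent noise, change points closer than $n^\nu$, memories of order $\log^2n$, or criteria other than exact localization. For the mean square error the optimal estimator is no longer least squares, and the law may be different.

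\section{PROOF}\label{sec4}

The letters $c$ and $C$, when they denote constants, may depend on $\alpha,\beta,\nu,\eps$, but not on $n$, $\eta$ or the configuration. We use two known facts, for which we refer to Abramson, Pitman, Ross and Uribe Bravo (2011, Theorems 1, 4 and 16).
\begin{enumerate}
\item[(F1)] Consider a walk with $m\le N$ i.i.d.\ continuous increments. The number $F$ of faces of its convex minorant is distributed as the number of cycles of a uniform permutation of $m$ objects. In particular $\EE2^F=m+1$. For $\mathcal N(0,1)$ increments, let $Z$ denote the increment of a face divided by the square root of its length. Given the lengths, these variables form an unordered $\mathcal N(0,1)$ sample. Hence, if $\phi\ge0$ has standard normal mean $\vartheta\ge1$,
\begin{equation}\label{eq:cycles}
\EE\prod_{\text{faces}}\phi(Z)=\prod_{i=1}^m\Big(1+\frac{\vartheta-1}{i}\Big)\le(eN)^{\vartheta-1}.
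\end{equation}
\item[(F2)] The slopes of the faces of the concave majorant of standard Brownian motion on $[0,\infty)$ form a Poisson process with intensity $d\lambda/\lambda$ on $(0,\infty)$. This is due to Groeneboom (1983).
\end{enumerate}

Both theorems rest on a formula for $h^*-h$. Put $\cL=\Lambda(\tau^*)-\Lambda(\hat\tau)$ if $\widehat{\mathcal T}\cap T$ is a single point $\hat\tau$, and $\cL=\infty$ otherwise. Let $\pi^*=1/\sum_{s\in T}e^{\Lambda(s)-\Lambda(\tau^*)}$ be the largest posterior probability.

\begin{lemm}\label{lem:oracle}
We have $h^*-h=\EE[\pi^*(1-e^{-\cL})]$ and $\PP(|\tau^*-\tau|\ge y/\delta^2)\le2e^{-y/8}$. Moreover $h^*=\EE\pi^*\ge\delta^2/17$, and $\|\pi^*\|_p\le C_p\delta^2$ for every $p<\infty$.
\end{lemm}

\begin{proof}
The identities follow by conditioning on the data and the seed. Given $\tau$, the process
\[
\exp\{(\Lambda(s)-\Lambda(\tau))/2+\delta^2|s-\tau|/8\}
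\]
is a martingale of mean $1$ on each side of $\tau$. The maximal inequality gives the tail bound. Also $1/\pi^*\le\sum_se^{(\Lambda(s)-\Lambda(\tau))/2}$, whose mean is at most $1+16/\delta^2\le17/\delta^2$. Jensen's inequality gives the lower bound on $h^*$.

Next, cut $T$ into blocks having between $\lceil\delta^{-2}\rceil$ and $2\lceil\delta^{-2}\rceil$ points. If $\Lambda$ oscillates by at most $y$ on the block containing $\tau^*$, then $\pi^*\le\delta^2e^y$. For $y\ge1$ there are $O(y^2)$ blocks within $y^2/\delta^2$ of $\tau$. On each of them the oscillation exceeds $y$ with probability at most $Ce^{-cy^2}$. Thus $\PP(\pi^*>\delta^2e^y)\le Cy^2e^{-cy^2}$, which bounds all the moments.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:up}}

We state four lemmas about a single list, updated by rules (a)--(c) with correct readings, and neither cleared nor frozen. Lemma~\ref{lem:det} compares it with the exact hull. Lemma~\ref{lem:shift} shows that near ties are rare. Lemma~\ref{lem:typ} gives the usual length of its code, and Lemma~\ref{lem:cap} bounds its size at all steps. We then put the bands together. Throughout, $\eta$ is below a constant depending on $\eps,\alpha,\beta,\nu$, and $n$ is large. Note that $L$ is of order $\ln(1/\eta)$, and that $n^{-c}\le\eta^{20}$ for any fixed $c>0$.

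The path is \emph{regular} up to $m$ if $|x_v-x_u|\le\eta^{-1}\sqrt{v-u}$ for $u<v\le m$. An index $c$ is \emph{sharp} for $\lambda$ on $[0,m]$ if
\[
f_\lambda(s)-f_\lambda(c)>3\eta\sqrt{|s-c|}\qquad\text{for all } s\in\{0,\dots,m\}\setminus\{c\}.
\]
Let $H(s)=\sup_{\lambda\ge0}\{\lambda s+\min_{[0,m]}f_\lambda\}$ be the greatest nondecreasing convex minorant of $x$ on $[0,m]$. Let $\gap(c)$ be the distance from a member $c$ to the nearest other member, and put
\[
e_\lambda(u)=2\eta\sqrt u+2\lambda\eta^4u .
\]

\begin{lemm}\label{lem:det}
The following hold at step $m$, for all $\lambda>0$.
\begin{enumerate}
\item[(i)] If $c$ is a member, and $c'$ is another member or $c'>m$, then $4^{k(c)}\le2|c-c'|$. Consequently $0\le f_\lambda(c)-F_\lambda(c)\le e_\lambda(|c-c'|)$. After (c), every member $c<m$ has $4^{k(c)}\ge\gap(c)/8$.
\item[(ii)] The minimum of $F_\lambda$ over the list is at most $\min_{[0,m]}f_\lambda$.
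\end{enumerate}
If the path is regular up to $m$, then moreover:
\begin{enumerate}
\item[(iii)] Every member $c<m$ that survives (b) satisfies $0\le x_c-H(c)\le3\eta\sqrt{\gap(c)}$.
\item[(iv)] An index which is sharp for $\lambda$ on $[0,m]$ is in the list, and is the only minimizer of $F_\lambda$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) We argue by induction. Insertions and deletions preserve the first inequality. Rounding moves $c$ to the right by less than $\eta^44^{k(c)}$. Hence the distances between rounded positions are within a factor $1\pm2\eta^4$ of the true distances. It follows that rule (c) also preserves the inequality. It follows too that $m$ has the largest rounded position, so it survives (b), and that the lower bound on $k(c)$ holds. Finally, the rounding error on $f_\lambda(c)$ lies between $0$ and $\eta2^{k(c)}+\lambda\eta^44^{k(c)}$.

(ii) Rounding can only decrease $F_\lambda$, and rule (b) does not change its minimum.

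For the rest, let $s<s'\le m$ and $u=s'-s$. Since $f_\lambda(s)-f_\lambda(s')\ge\lambda u-\eta^{-1}\sqrt u$, we have
\begin{equation}\label{eq:princ}
f_\lambda(s)-f_\lambda(s')\le e_\lambda(u)\ \Longrightarrow\ \lambda\sqrt u\le2/\eta\ \Longrightarrow\ e_\lambda(u')\le3\eta\sqrt{u'}\ \text{ for all } u'\le u .
\end{equation}

(iii) The member $c$ minimizes $F_\lambda$ for some $\lambda>0$. By (i) and (ii), $f_\lambda(c)\le\min f_\lambda+e_\lambda(\gap(c))$. As $\gap(c)\le m-c$, we may apply \eqref{eq:princ} to the pair $(c,m)$. It remains to note that $x_c-H(c)\le f_\lambda(c)-\min f_\lambda$.

(iv) Let $c$ be sharp. Suppose that, at some time when $c$ is in the list, another member $s$ has $F_\lambda(s)\le F_\lambda(c)$. Then $0<f_\lambda(s)-f_\lambda(c)\le e_\lambda(|s-c|)$ by (i). By \eqref{eq:princ} the right side is at most $3\eta\sqrt{|s-c|}$, a contradiction. So $c$ is the only minimizer from its insertion on, and is never deleted.
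\end{proof}

The next lemma is an elementary form of the Gaussian shift inequality, compare Kuelbs and Li (1998).

\begin{lemm}\label{lem:shift}
Consider a Gaussian vector with identity covariance. For $1\le i\le M$, let $G_i$ be a Borel set and $w_i$ a vector with $\|w_i\|\le\rho\le1$ and $G_i+w_i\subset G_i$. Then
\[
\sum_i\PP\big(G_i\setminus(G_i+w_i)\big)\le C\rho\sqrt{\ln(2M)}\,\Big(1+\sum_i\PP(G_i)\Big).
\]
In particular, if $x$ has independent Gaussian increments of variance $1$, with arbitrary means, and if $\lambda\ge0$ and $m\le N$ are fixed, then the minimizer of $f_\lambda$ on $[0,m]$ is sharp with probability at least $1-C\eta L$.
\end{lemm}

\begin{proof}
We may assume that the vector $\xi$ is centred. Since $e^{-y}\ge1-y$,
\[
\PP(G+w)=\EE\big[\one_Ge^{-\langle w,\xi\rangle-\|w\|^2/2}\big]\ge\PP(G)-\EE[\one_G\langle w,\xi\rangle]-\tfrac12\rho^2\PP(G).
\]
Moreover $\EE[\one_G\langle w,\xi\rangle]\le\rho\,(r\PP(G)+e^{-r^2/2})$ for $r>0$. Take $r=\sqrt{2\ln(2M)}$ and sum over $i$.

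For the last claim, let $G_c$ be the event that $c$ minimizes $f_\lambda$. Add the function $4\eta\sqrt{|s-c|}$ to the path. Its increments have norm at most $C\eta\sqrt L$, and $c$ is sharp on the shifted event.
\end{proof}

\begin{lemm}\label{lem:typ}
Let $x$ have i.i.d.\ $\mathcal N(0,1)$ increments and fix $m\le N$. There is an event of probability at least $1-\eta^c$, determined by the increments on $[0,m]$, on which the path is regular up to $m$ and the code of the list after step $m$ has at most
\[
\tfrac52(1+\eps)L\ln(1/\eta)+CL\ln L\ \text{ bits}.
\]
\end{lemm}

\begin{proof}
Let $V=\{v_0<\dots<v_r=m\}$ be the set of indices which minimize $f_\lambda$ on $[0,m]$ for some $\lambda>0$. The function $H$ is constant on $[0,v_0]$, and the intervals $[v_{i-1},v_i]$ are the faces of positive slope of the convex minorant. By (F1), $\EE|V|\le CL$.

We apply Lemma~\ref{lem:shift} three times:
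\begin{itemize}
\item to the events $\{c\in V\}$, with the shifts $4\eta\sqrt{|s-c|}$;
\item to the events that $[v,v']$ is a face of positive slope, with the shifts equal to $4\eta\sqrt{\min(s-v,v'-s)}$ on $[v,v']$ and to $0$ elsewhere;
\item to the minimizer $v_0$ of $f_0$.
\end{itemize}
Thus, with probability at least $1-C\eta L^2$, every point of $V$ is sharp for some $\lambda>0$, and $x_s-H(s)>3\eta\sqrt{\dist(s,V)}$ for all $s\notin V$. The path is regular with probability at least $1-\eta$. On these events the list contains $V$, by Lemma~\ref{lem:det}(iv). It contains nothing else, by Lemma~\ref{lem:det}(iii).

Put $u_i=v_i-v_{i-1}$ and $Z_i=(x_{v_i}-x_{v_{i-1}})/\sqrt{u_i}>0$. We use \eqref{eq:cycles} and Markov's inequality, first with $\phi(z)=1+\eps\one\{z>0\}$ and then with $\phi(z)=\exp(\frac12|\ln|z||)$. As $(1+\eps)\ln(1+\eps)>\eps$, we obtain that with probability at least $1-CN^{-c}$,
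\[
r\le\tfrac12(1+\eps)\ln N\qquad\text{and}\qquad\sum_{i=1}^r|\ln Z_i|\le CL .
\]

Let $R_i=u_i/\gap(v_{i-1})$. By Lemma~\ref{lem:det}(i), the two integers \eqref{eq:code} which describe $v_{i-1}$ are at most $C\eta^{-4}R_i$ and $C\eta^{-1}(1+Z_i)\sqrt{R_i}$ in absolute value. We have $R_1=1$. For $i\ge2$ the slopes increase, that is $Z_{i-1}/\sqrt{u_{i-1}}<Z_i/\sqrt{u_i}$, so that
\[
R_i=\max(1,u_i/u_{i-1})\le\max\big(1,(Z_i/Z_{i-1})^2\big).
\]
The level and the delimiters cost $O(\ln L)$ bits per member, and the newest member costs $O(L)$ bits. The total is therefore at most $5r\log_2(1/\eta)+CL\ln L$. Since $\ln N\log_2(1/\eta)=L\ln(1/\eta)$, the lemma follows.
\end{proof}

\begin{lemm}\label{lem:cap}
There is a constant $C_\omega$ with the following property. Let $x$ have independent Gaussian increments of variance $1$, whose means are constant before some increment and constant after it. With probability at least $1-N^{-2}$, the list has at most $C_\omega L$ members after (b), at every step $m\le N$ up to which the path is regular.
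\end{lemm}

\begin{proof}
A vertex of the convex minorant on $[0,m]$ is also a vertex for one of the two i.i.d.\ stretches. By (F1) and a union bound over $m$, with probability at least $1-4N^{-3}$ the function $H$ has at most $11L$ linear pieces for every $m$. Put $k=14(\omega+14)$. It is enough to show that, outside an event of probability $N^{-3}$, no piece contains $2^{6k+3}$ members.

Suppose that a piece contains a set $P_0$ of that many members. Obtain $P_{i+1}$ from $P_i$ by cutting its span in the middle and keeping the more populated half. Choose $c\in P_{6k+3}$. The largest distance from $c$ to a point of $P_i$ is between half the diameter of $P_i$ and its diameter. It is thus divided by at least $4$ when $i$ increases by $3$. Taking $i=0,3,\dots,6k-3$ gives $2k$ members, of which $k$ lie on the same side of $c$. We treat the right side, the other one being symmetric. So there are members $w_1,\dots,w_k$ of the piece, and powers of two $u_1,\dots,u_k$, with
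\[
u_1\ge4,\qquad u_{i+1}\ge4u_i,\qquad u_i\le w_i-c<2u_i .
\]

The slope $\lambda_0$ of the piece lies in $[0,1/\eta]$ by regularity. On the piece, $x-H=f_{\lambda_0}-\min f_{\lambda_0}$. By Lemma~\ref{lem:det}(iii) and $x_m=H(m)$, this function is at most $3\eta\sqrt{2u_i}$ at $c$ and at $w_i$. Let $\lambda$ be the multiple of $\eta/N$ nearest to $\lambda_0$. Then
\[
D_i=\min\{f_\lambda(s)-f_\lambda(c):\ c+u_i\le s<c+2u_i,\ s\le m\}
\]
satisfies $|D_i|\le6\eta\sqrt{u_i}$ for $1\le i\le k$.

Now fix $m$, $c$, $\lambda$, the side and the $u_i$. The increment of $x$ over $(c+u_i/2,c+u_i]$ enters $D_i$ additively. It is independent of the remaining part of $D_i$ and of $D_1,\dots,D_{i-1}$, and its density is at most $(\pi u_i)^{-1/2}$. The $k$ inequalities therefore hold together with probability at most $(7\eta)^k$. There are at most $N^4(2L)^k$ choices of the fixed quantities, and $N^4(14\eta L)^k\le N^4\eta^{k/2}=N^{-3}$.
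\end{proof}

We can now analyse the whole method. We assume exact arithmetic until part~7.

\medskip\noindent\textbf{1. False alarms.}
Call a window of band $i$ \emph{quiet} if, between any two of its grid points $u$ steps apart, the noise $\xi$ sums to at most $(L-1)\sqrt{ug_i}$ in absolute value. A window fails to be quiet with probability at most $2N^2e^{-(L-1)^2/2}\le\eta^{20}$. For a given band, these events are independent. Outside an event of probability $2n^{-2}$:
\begin{enumerate}
\item[(E1)] in every epoch the noise has empirical mean at most $\ln n/\sqrt E$ in absolute value;
\item[(E2)] among any $a_n$ consecutive windows of a band, fewer than $a_n/4$ fail to be quiet.
\end{enumerate}
Indeed, (E2) fails with probability at most $(J+1)\,n\,(2\eta^5)^{a_n}$. By \eqref{eq:J},
\begin{equation}\label{eq:small}
N\sqrt{A_J}\,\ln n/\sqrt E\le n^{-c}.
\end{equation}

Suppose that $\theta$ is constant from the beginning of the previous epoch to the end of a quiet window. By (E1) and \eqref{eq:small}, the path of this window satisfies $|x_v-x_u|\le L\sqrt{v-u}$. So it is read correctly, it is not positive, and it does not trigger \eqref{eq:freeze}. With (E2), it follows that there is no confirmation in an epoch such that $\theta$ is constant on this epoch and the previous one together. This proves (iii), since $E\le4n^{(\beta+\nu)/2}$.

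\medskip\noindent\textbf{2. The relevant band.}
Fix a configuration, say with $\delta>0$; the other sign is symmetric. With probability $1-O(E/\Delta)$, the epoch $e$ containing $\tau$ is included in $T$. By part~1, it is active, and among the epochs within distance $E$ of $T$ only $e$ and $e+1$ can confirm. If $e$ confirms, then $e+1$ is inactive. It therefore suffices to study epoch $e$.

We condition on $e$ and on the noise outside this epoch, which we assume to satisfy (E1). Then $\hat\mu$, $\hat\delta$ and the band $j$ selected in Step~2 are fixed, while $\tau$ is uniform on the epoch. Both $|\hat\mu-\mu|$ and $|\hat\delta-\delta|$ are at most $2\ln n/\sqrt E$, which is $o(\delta)$. Put $g=g_j$, $d=\delta\sqrt g$ and $\lambda=\hat\delta\sqrt g/2$. The definitions of $j$ and $g_0$, together with \eqref{eq:small}, give
\begin{equation}\label{eq:d}
d^2N\ge4\eta^{-10},\qquad d\le1,\qquad d\le3\eta^2\ \text{ unless } g=1,\qquad N|\lambda-d/2|\le n^{-c}.
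\end{equation}
Let $t_1$ be the multiple of $A_j$ with $t_1\le\tau<t_1+A_j$. Call $[\tau-A_j,\ \tau+(a_n+1)A_j]$ the \emph{critical period}. In parts 3 to 5 we discard finitely many events, each of probability $O(\eta^9)$. The statements about the bands in parts 3 and 4 hold as long as no confirmation has halted them.

\medskip\noindent\textbf{3. Band $j$ is not cleared for lack of space.}
Let $j'$ be the first integer with $g_0Q^{j'}\ge\eta^{-10}(a_n+2)A_j$. We discard the event that the critical period contains a multiple of $g_0Q^{j'}$. Then the period lies inside the epoch, and the bands $i\ge j'$ are not updated during it. Condition on $\tau$, and let $t_2$ be the beginning of the period.

The bands $j\le i<j'$ are at most $C+C\ln\ln n/L$ in number. Their records have total length $O(L^2+L\ln\ln n+(\ln\ln n)^2)$. This is $o(JB_0)$, because $JB_0$ is of order $L\ln n$.

Consider next the bands $i\ge j'$ that are frozen at time $t_2$. If such a band has age $a$, it froze in one of two specified windows, which was not quiet. Moreover, at least half of its $a$ tested windows were not quiet. This has probability at most
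\begin{equation}\label{eq:age}
2\eta^{20}(2\eta^{10})^a .
\end{equation}
The frozen records thus have expected total length at most $CJL^2\eta^{20}$. We discard the event that this length exceeds $J$.

It remains to treat the running bands $i\ge j'$. Call such an index $i$ \emph{atypical} if the event of Lemma~\ref{lem:typ} fails for the path of its current window at time $t_2$, or for the opposite path. If $i$ is not atypical, its record has at most $B_0$ bits. In any case it has at most $CB_0$ bits. The drift $\mu-\hat\mu$ changes the law of the path by at most $n^{-c}$ in total variation, so $i$ is atypical with probability at most $\eta^c$. This event depends only on the noise in
\[
\big(A_i\lfloor t_2/A_i\rfloor,\ g_i\lfloor t_2/g_i\rfloor\big].
\]
Since $A_i$ divides $g_{i+2}$, these intervals are disjoint for indices of the same parity. Hence more than $\eps J/C$ indices are atypical with probability at most $2^{J+2}\eta^{cJ}$. This is less than $\eta^{10}$, because $J\to\infty$. We discard this event.

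Throughout the critical period, the records of the bands $i\ge j$ now take at most
\[
(J+1)B_0+\eps JB_0+J+o(JB_0)\le B_1\ \text{ bits}.
\]
Finer bands are cleared first, so band $j$ is not affected by the budget. Summing \eqref{eq:age} over $a$, we may also assume that it is not frozen at time $t_1$.

\medskip\noindent\textbf{4. The list of band $j$.}
Let $x$ be the path of the window starting at $t_1$. Put $\sigma=(\tau-t_1)/g$ and $s_0=\lfloor\sigma\rfloor$. By \eqref{eq:d}, we may assume that $L^5/d^2\le\sigma\le N-L^5/d^2$. We may also assume that the window is quiet, and that the conclusion of Lemma~\ref{lem:cap} holds for both lists. Then $x_s-d(s-\sigma)_+$ varies by at most $L\sqrt u$ over $u$ steps. In particular the readings are correct, and
\begin{equation}\label{eq:V}
f_\lambda(s)-f_\lambda(s_0)\ge\tfrac d2|s-s_0|-L\sqrt{|s-s_0|}-2,\qquad 0\le s\le N .
\end{equation}
So the minimizer $s^*$ of $f_\lambda$ on $[0,N]$ is within $CL^2/d^2$ of $s_0$. Put $m_1=s_0+\lceil9L^4/d^2\rceil$. The path is regular up to $m_1$, so the band is not cleared by then because of the size of a list.

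We claim that the band freezes at a step $m$ with
\begin{equation}\label{eq:m}
\sigma+L^4/(4d^2)\le m\le m_1 .
\end{equation}
For either list, the left side of \eqref{eq:freeze} is at most $(d\sqrt{(m-\sigma)_+}+L+1)\sqrt{m-c}$, while $m-\bar c\ge(m-c)/2$. This gives the lower bound. Suppose now that the band reaches step $m_1$, and let $c$ minimize $F_\lambda$. By Lemma~\ref{lem:det}(ii) and \eqref{eq:V}, $F_\lambda(m_1)-F_\lambda(c)\ge3L^4/d$. Thus $c<m_1$. As $\lambda\ge d/3$,
\[
\ux_{m_1}-\ux_c\ge3L^4/d+\lambda(m_1-\bar c)\ge2L^2\sqrt{m_1-\bar c},
\]
and the band freezes. This proves \eqref{eq:m}. In particular $s^*\le m$.

Let $c$ now minimize $F_\lambda$ in the frozen list. By Lemma~\ref{lem:det}(i) and (ii),
\[
f_\lambda(c)\le f_\lambda(s^*)+e_\lambda(m+1-c),\qquad m+1-c\le|c-s_0|+11L^4/d^2 .
\]
Comparing with \eqref{eq:V} gives $|c-s_0|\le CL^2/d^2$, and then $d\,(f_\lambda(c)-f_\lambda(s^*))\le C\eta L^2$. If $s^*$ is sharp for $\lambda$ on $[0,N]$, then $c=s^*$ by Lemma~\ref{lem:det}(iv). Finally, $w=\bar c-c$ is at most $C\eta^4L^4/d^2$, so that
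\[
d\,|f_\lambda(\bar c)-f_\lambda(c)|\le d\,(L\sqrt w+dw)\le C\eta^2L^3 .
\]
Let $\Xi$ be the event that $s^*$ is not sharp. We have shown that
\begin{equation}\label{eq:gridloss}
d\,\big(f_\lambda(\bar c)-f_\lambda(s^*)\big)\le C\eta^2L^3+C\eta L^2\,\one_\Xi ,
\end{equation}
and $\PP(\Xi)\le C\eta L$ by Lemma~\ref{lem:shift}.

\medskip\noindent\textbf{5. The confirmation.}
By \eqref{eq:d}, every later quiet window of band $j$ in the epoch is positive. So the band is released with probability at most $\sum_{a\ge1}(2\eta^{10})^a$, and we discard this event. It then confirms within the critical period, unless another band has confirmed before.

We must check that no band confirms before band $j$ freezes, which by \eqref{eq:m} happens by time $\tau+10L^4/\delta^2$. By (E2), a confirmation by band $i$ requires more than $a_n/4$ quiet positive windows. If $\delta^2A_i<\eta^{-10}/4$, no quiet window of the epoch is positive. Otherwise, such windows end after $\tau$, so the confirmation comes after $\tau+A_i>\tau+10L^4/\delta^2$. Hence the method reports $\hat\tau=t_1+\bar c\,g$, and nothing else in $T$.

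\medskip\noindent\textbf{6. The loss of efficiency.}
By Lemma~\ref{lem:oracle}, we may assume that $|\tau^*-\tau|\le L^2/\delta^2$, so that $\tau^*$ lies in the window. If $g>1$, we may also assume that the partial sums of the noise within each of the $N$ steps are at most $L\sqrt g$ in absolute value. This fails with probability at most $2Ne^{-L^2/2}$. By \eqref{eq:d}, in both cases $\Lambda(\tau^*)$ exceeds the value of $\Lambda$ at some grid point by at most $C\eta^2L$. On the grid, \eqref{eq:small} gives
\[
\Lambda(t_1+sg)=\text{constant}-d\,f_\lambda(s)+O(n^{-c}).
\]
With \eqref{eq:gridloss}, we get $\cL\le C\eta^2L^3+C\eta L^2\one_\Xi$ outside an event of total probability at most $\eta^8$. Lemma~\ref{lem:oracle} and H\"older's inequality now yield
\[
1-h/h^*\le C\,\big\|\min(1,\cL)\big\|_{1+\eps/2}\le CL^3\eta^{2-\eps/2}\le\eta^{2-\eps}.
\]

\medskip\noindent\textbf{7. Memory and time.}
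Each observation is clipped at $\pm n^2$ and rounded to a multiple of $2^{-6\lceil\log_2n\rceil}$. Outside an event of probability $n^{-3}$, this changes every $S_t$ by at most $2n^{-5}$. The readings depend only on the position of $S_t$ relative to the lattice $\eta\mathbb Z$. Except at the start of an epoch, where it vanishes, $S_t$ is Gaussian with variance at least $1$. So with probability $1-O(n^{-3})$ no reading is altered. The effect on $\hat\delta$ is absorbed in the bounds of part~2.

The clock, the running sums, the means and the halting time take $O(\ln n)$ bits. The residues and status flags take $O(JL)=O(\ln n)$ bits. The workspace takes $O(L^2+\ln n)$ bits. By \eqref{eq:J}, $(J+1)L\le(1+\eps+o(1))\ell_n$. Adding $B_1$, the memory is at most
\[
5(1+2\eps)^4\,\ell_n\ln(1/\eta).
\]
Choose for $\eta$ the smallest power of $1/4$ for which this is at most $b\,\ell_n$. The loss of efficiency is then at most $16\exp\{-(2-\eps)\,b/(5(1+2\eps)^4)\}$. This proves (ii) if $\eps$ is small and $b_0$ is large.

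At time $t$, the bands to be updated are those whose step divides $t$. They are the finest ones, and lie on top of the stack. If there are $i$ of them, decoding, updating and moving their records takes $O(i^2L^2)$ word operations. This happens at a proportion at most $Q^{1-i}$ of the times. Clearing a record can be charged to its creation. As $L=O(b)$, (i) follows. This completes the proof of Theorem~\ref{th:up}. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:low}}

We first show, in Lemma~\ref{lem:ball}, that a fixed description is unlikely to fit the hull of a Brownian path over a bounded range of scales. We then show that the memory of an efficient algorithm provides such descriptions over many ranges at once, and we count the states.

Let $W$ be a standard Brownian motion and $\Lambda_\delta(u)=\delta W_u-\delta^2u/2$. For $R,K\ge1$, put
\[
\cD=\{\delta:\ e^{-R}\le|\delta|\le1\},\qquad I=[1/K,\ Ke^{2R}].
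\]
Let $\rho(\delta,s)=\min\{1,\ \max_I\Lambda_\delta-\Lambda_\delta(s)\}$ for $s\in I$, and $\rho(\delta,s)=1$ otherwise. The \emph{distortion} of a measurable map $\varphi:\cD\to\mathbb R$ is
\[
\rho(W,\varphi)=\int_\cD\rho(\delta,\varphi(\delta))\,d\delta .
\]
It depends only on the increments of $W$ on $I$.

\begin{lemm}\label{lem:ball}
For every $\eps>0$ there is $K$ such that the following holds for every $R\ge1$. There exist an event $G$, a bounded integer-valued variable $Y\ge0$ determined by the increments of $W$ on $I$, and positive constants $\kappa$ and $C$ depending on $\eps$ and $R$, such that:
\begin{enumerate}
\item[(i)] $\EE[Y\one_G]\ge2R(1-\eps)$;
\item[(ii)] on $G$, we have $|W_u|\le1/\kappa+e^{-R}u/4$ for all $u\ge0$, and $\max_I\Lambda_\delta\ge\kappa+\sup_{[0,\infty)\setminus I}\Lambda_\delta$ for all $\delta\in\cD$;
\item[(iii)] $\PP\big(Y=k,\ \rho(W,\varphi)\le\gamma\big)\le C\gamma^{5k/2}$ for all $\varphi$, all $k\ge1$ and all $\gamma>0$.
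\end{enumerate}
\end{lemm}

\begin{proof}
\emph{Counting the switches.} Let $Y_\infty$ be the number of $\delta\in\cD$ for which $\Lambda_\delta$ has several maximizers on $[0,\infty)$. This happens exactly when $|\delta|/2$ is the slope of a face of the concave majorant of $\operatorname{sign}(\delta)W$. By (F2), $Y_\infty$ is the sum of two Poisson variables of mean $R$. So $\EE Y_\infty=2R$ and $\|Y_\infty\|_2\le3R$.

Let $G_0$ be the event that, for every $\delta\in\cD$, all maximizers lie in the interior of $I$. For each sign the maximizers are monotone in $|\delta|$, so only four values of $\delta$ have to be checked. By scaling, the maximizer is distributed as $\delta^{-2}$ times a fixed variable with values in $(0,\infty)$. Hence $\PP(G_0)\to1$ as $K\to\infty$, uniformly in $R$. By the Cauchy--Schwarz inequality, we can fix $K$ so that $\EE[Y_\infty\one_{G_0}]\ge2R(1-\eps/2)$.

\emph{Patterns.} A pattern of order $k$ consists of:
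\begin{itemize}
\item disjoint closed intervals $I_1,\dots,I_{k+2}\subset I$ and closed intervals $D_1,\dots,D_{k+2}\subset\cD$, all of positive length and with rational endpoints;
\item a rational number $\varrho\in(0,1)$;
\item a forest on $\{1,\dots,k+2\}$ with $k$ edges. For each edge $(r,r')$, the intervals $D_r$ and $D_{r'}$ have the same sign, and $I_r$ lies to the left of $I_{r'}$.
\end{itemize}
Let $I_r^\circ$ be the set of points of $I_r$ at distance at least $\varrho$ from its ends. The path \emph{fits} the pattern if two conditions hold. First, for all $\delta\in D_r$, the function $\Lambda_\delta$ has one and the same unique maximizer $v_r$ on $I$, and $\rho(\delta,s)\le\varrho$ implies $s\in I_r^\circ$. Second, for each edge there is $\delta_{rr'}\in\cD$, of the sign of $D_r$, at which both $v_r$ and $v_{r'}$ are maximizers on $I$. Necessarily
\begin{equation}\label{eq:switch}
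\delta_{rr'}=2\,(W_{v_{r'}}-W_{v_r})/(v_{r'}-v_r).
\end{equation}

Almost every path in $G_0$ fits some pattern of order $Y_\infty$. Indeed, almost surely no switch occurs at an endpoint of $\cD$, and away from the switches the maximizer takes $Y_\infty+2$ values, counting the two signs separately. A point $v>0$ cannot be a maximizer for both signs, since this would give both $W_v>0$ and $W_v<0$. So these values are distinct. Surround them by disjoint intervals $I_r$, choose each $D_r$ inside an open interval on which the maximizer is constant, and join consecutive values of the same sign. Compactness then provides $\varrho$.

There are countably many patterns. Given a finite family of them, let $Y$ be the largest order of a pattern in the family which the path fits, and $Y=0$ if there is none. By monotone convergence, we can choose the family so that $\EE[Y\one_{G_0}]\ge2R(1-3\eps/4)$. Let $G$ be the event described in (ii). It increases almost surely to $G_0$ as $\kappa$ decreases to $0$, so (i) holds for small $\kappa$. It remains to prove (iii), and it suffices to do so for a single pattern of order $k$ and for small $\gamma$. Let $\mathcal S$ be the event that the path fits this pattern and that $\rho(W,\varphi)\le\gamma$.

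\emph{Each maximizer costs $\gamma^2$.} Fix $\delta\in D_r$ and $s\in I_r^\circ$. The inequality $\max_{I_r}\Lambda_\delta-\Lambda_\delta(s)\le y$ requires two independent Brownian motions, with bounded drifts, to stay below $y/|\delta|$ during a time $\varrho$. It thus has probability at most $Cy^2$. Let $\Psi_r$ be the proportion of $\delta\in D_r$ such that $s=\varphi(\delta)$ lies in $I_r^\circ$ and satisfies this inequality with $y=2\gamma/|D_r|$. By Fubini's theorem, $\EE\Psi_r\le C\gamma^2$. On $\mathcal S$, Markov's inequality on $D_r$ gives $\Psi_r\ge1/2$. Each $\Psi_r$ depends only on the increments on $I_r$, so
\begin{equation}\label{eq:vert}
\PP(\Psi_r\ge1/2\text{ for all } r)\le C\gamma^{2(k+2)} .
\end{equation}

\emph{Each switch costs $\gamma^{1/2}$.} Consider an edge $(r,r')$, say of positive sign. Let $u$ be the midpoint of the gap between $I_r$ and $I_{r'}$. If $\delta>\delta_{rr'}$ and $s\in I$ with $s\ge u$, then
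\[
\Lambda_\delta(v_r)-\Lambda_\delta(s)\ge\tfrac12\delta\,(\delta-\delta_{rr'})(s-v_r)\ge c\,(\delta-\delta_{rr'}).
\]
In the same way, if $\delta<\delta_{rr'}$ and $s<u$, comparison with $v_{r'}$ gives $\rho(\delta,s)\ge c\,(\delta_{rr'}-\delta)$. Take two paths in $\mathcal S$, with switching values $\delta_1<\delta_2$. For $\delta$ in the middle third of $[\delta_1,\delta_2]$, on whichever side of $u$ the point $\varphi(\delta)$ lies, one of the two paths has $\rho(\delta,\varphi(\delta))\ge c(\delta_2-\delta_1)$. Hence $(\delta_2-\delta_1)^2\le C\gamma$. So on $\mathcal S$ the vector $(\delta_{rr'})$ lies in a deterministic cube of side $C\sqrt\gamma$.

Now condition on the increments of $W$ on all the $I_r$. This fixes the $\Psi_r$. It also fixes the maximizer on $I_r$ of $\Lambda_\delta$, for $\delta$ the midpoint of $D_r$, and this maximizer equals $v_r$ on $\mathcal S$. At these points, the $k$ differences $W_{v_{r'}}-W_{v_r}$ are affine functions of the increments over the gaps between the intervals. Their linear parts depend only on the pattern, and are linearly independent because the edges form a forest. So they have a Gaussian density bounded by a constant. By \eqref{eq:switch}, the conditional probability of the cube is at most $C\gamma^{k/2}$. Together with \eqref{eq:vert}, this proves (iii).
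\end{proof}

\noindent\textbf{1. Reduction.}
Take $t_0=\Delta$ and $\theta_i=\delta\one\{i>\tau\}$ for all $i$. Consider an algorithm with $B$ bits such that $1-h/h^*\le\gamma$ for all admissible $\delta$. We assume that $\gamma$ is below a small constant, and that $\ln(1/\gamma)=o(\ln n)$. Add to the state a register which tells whether no position, one given position, or several positions of $T$ have been reported. The state now has at most $2^{B'}$ values, with $B'=B+\log_2n$. For any $t$, the set $\widehat{\mathcal T}\cap T$, as far as it matters for $\cL$, is determined by $M_t$, the seed and the observations after $t$.

Fix a small $\eps>0$. Take $K$ from Lemma~\ref{lem:ball} and $R\ge\max(1,\eps^{-1}\ln K)$. Constants may now depend on these choices. Consider the scales
\[
\Gamma_i=n^{\alpha+\eps(\beta-\alpha)}(K^2e^{2R})^i,\qquad 0\le i<P,
\]
where $P$ is the largest integer such that $\Gamma_{P-1}e^{2R}\le n^\beta$. For large $n$,
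\begin{equation}\label{eq:P}
2RP\ge(1-3\eps)(\beta-\alpha)\ln n .
\end{equation}
The intervals $\Gamma_iI$ have disjoint interiors, and $\delta_i=\delta/\sqrt{\Gamma_i}$ is an admissible jump for all $\delta\in\cD$.

Extend the partial sums $W_u=\xi_\tau+\dots+\xi_{\tau-u+1}$ and $W'_u=-(\xi_{\tau+1}+\dots+\xi_{\tau+u})$ to two standard Brownian motions, such that $W,W',\tau,U$ are independent. When the jump is $\delta_i$,
\[
\Lambda(\tau-u)-\Lambda(\tau)=\delta_iW_u-\delta_i^2u/2,\qquad \Lambda(\tau+u)-\Lambda(\tau)=\delta_iW'_u-\delta_i^2u/2 .
\]
The state $M_\tau$ is a function of $(W,\tau,U)$, and \emph{does not depend on the jump}. Put $W^i_u=\Gamma_i^{-1/2}W_{\Gamma_iu}$. Let $Y_i$, $G_i$ and $\rho_i$ be the objects $Y$, $G$ and $\rho$ for the path $W^i$. Let $G'_i$ be the event
\[
\Gamma_i^{-1/2}\,|W'_{\Gamma_iu}|\le\kappa/2+e^{-R}u/4\quad\text{for all } u\ge0 .
\]
Its probability is a positive constant.

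\medskip\noindent\textbf{2. The memory describes the past at every scale.}
Fix $i$ and $\delta\in\cD$, and run the algorithm with the jump $\delta_i$. Put $\hat s=(\tau-\hat\tau)/\Gamma_i$, and $\hat s=0$ if $\cL=\infty$. Suppose that $\tau$ is in the upper half of $T$, so that the integers in $\tau-\Gamma_iI$ belong to $T$. Suppose also that $G_i$ and $G_i'$ hold, and that $W$ oscillates by at most $\ln n$ on each unit interval of $[0,n]$. This last condition fails with probability less than $\gamma$.

The bounds on $|W|$ and $|W'|$ give $\Lambda(s)-\Lambda(\tau)\le C-\delta_i^2|s-\tau|/4$ for all $s\in T$. Hence $\pi^*\ge c\delta_i^2$.

Let $\Lambda_{\max}$ be the maximum of $\delta W^i_u-\delta^2u/2$ over $I$. Since $|\delta_i|\le n^{-c}$, the bound on the oscillation gives $\Lambda(\tau^*)-\Lambda(\tau)\ge\Lambda_{\max}-\gamma$. If $\hat s\in I$, it follows that $\rho_i(\delta,\hat s)\le\gamma+\min(1,\cL)$. Suppose now that $\hat s\notin I$. By Lemma~\ref{lem:ball}(ii), $\Lambda_{\max}\ge\kappa$, and positions in the past outside $\tau-\Gamma_iI$ have $\Lambda-\Lambda(\tau)\le\Lambda_{\max}-\kappa$. By $G'_i$, positions in the future have $\Lambda-\Lambda(\tau)\le\kappa/2$. So $\cL\ge\kappa/2-\gamma\ge\kappa/4$. In all cases,
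\[
\rho_i(\delta,\hat s)\le\gamma+C\,\delta_i^{-2}\,\pi^*(1-e^{-\cL}).
\]
By Lemma~\ref{lem:oracle}, $\EE[\pi^*(1-e^{-\cL})]\le\gamma h^*\le C\gamma\delta_i^2$. Therefore
\[
\EE\big[\one\{\tau\text{ in the upper half of } T\}\,\one_{G_i}\one_{G_i'}\,\rho_i(\delta,\hat s)\big]\le C\gamma .
\]

Integrate this inequality over $\delta\in\cD$ and sum it over $i$. By averaging, we can fix a value of $\tau$, a value of the seed and, for each $i$, a path $W'=w_i$ in $G_i'$, such that
\begin{equation}\label{eq:dist}
\sum_{i<P}\EE\big[\one_{G_i}\,\rho(W^i,\varphi_{i,M})\big]\le C_1\gamma P .
\end{equation}
Here $M=M_\tau$ is now a function of $W$ alone. For a state $m$, the value $\varphi_{i,m}(\delta)$ is the $\hat s$ obtained by resuming the algorithm from $m$, with the jump $\delta_i$ and the future noise $w_i$. Each $\varphi_{i,m}$ is a deterministic map.

\medskip\noindent\textbf{3. Counting the states.}
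Let $k_0$ be an upper bound for $Y$, and put $\gamma'=C_1k_0\gamma/\eps$. For each state $m$ define
\[
Z_i(m)=Y_i\,\one\{\rho(W^i,\varphi_{i,m})\le\gamma'\}.
\]
By Lemma~\ref{lem:ball}(i), \eqref{eq:dist} and Markov's inequality,
\[
\EE\sum_iZ_i(M)\ge P\,\big(2R(1-\eps)-\eps\big)\ge2RP(1-2\eps).
\]
For fixed $m$, the variables $Z_i(m)$ depend on disjoint increments of $W$, so they are independent. By Lemma~\ref{lem:ball}(iii), $\EE\gamma^{-5Z_i(m)/2}\le C_2$, where $C_2$ does not depend on $\gamma$. Jensen's inequality now gives
\[
\frac52\ln(1/\gamma)\,\EE\sum_iZ_i(M)\le\ln\sum_m\EE\,\gamma^{-\frac52\sum_iZ_i(m)}\le B'\ln2+P\ln C_2 .
\]
By \eqref{eq:P}, when $\gamma$ is small enough we obtain
\[
B+\log_2n\ge\tfrac52(1-6\eps)\,\ell_n\ln(1/\gamma).
\]
Take $B=b\,\ell_n$ and $\gamma=\exp\{-(2/5+\eps_0)b\}$. If $\eps$ is small compared with $\eps_0$, and if $b_0$ is large, this inequality is false. Hence every algorithm with $b\,\ell_n$ bits has loss of efficiency greater than $\gamma$. This completes the proof of Theorem~\ref{th:low}. \hfill$\blacksquare$

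\end{document}
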